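\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Stability of the Split Covariance Intersection Filter under $w$-Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At every update, the split covariance intersection filter (split CIF) selects a weight $w$ by minimizing the determinant of the fused covariance. This $w$-optimization is convex, so the best weight is easy to find. This note asks whether the best weight is safe to use repeatedly. Consider a time-invariant linear plant with $m$ linearly independent outputs. Let $\rho$ be the largest modulus of its unobservable eigenvalues, and let $r$ be the number of them that attain it. We prove that the covariance of the split CIF is bounded for all positive definite noise and initial covariance components if and only if $\rho^2\le r/(m+r)$. Detectability is therefore not enough. For every $m$ and every $\rho$ with $1/(m+1)<\rho^2<1$, we also construct an asymptotically stable plant on which the true mean-square error grows exponentially. A lower limit on the weight, placed between $\rho^2$ and $1$, restores boundedness on every detectable plant.
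\end{abstract}

\section{Introduction}

The note \cite{Li2021} proves the convexity of $w$-optimization, the step in which the split covariance intersection filter (split CIF) \cite{Julier2001,Li2013} minimizes the determinant of its fused covariance. The split CIF refines covariance intersection (CI) \cite{Julier1997} by keeping track of the part of the error that is known to be independent. A single update is by now well understood. The log-determinant also has a non-negative fourth derivative \cite{Li2026}, and that paper recommends the determinant because it needs no normalization of the state. For two estimates, the split CIF gives the optimal conservative linear fusion \cite{Cros2025}; the corresponding result for CI with partial estimates is in \cite{Trumpf2025}. The paper \cite{Cros2023} determines when the determinant-optimal update makes use of one scalar measurement, and leaves the dynamics aside.

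A filter, however, repeats the update. The closest work that we know is \cite{Ajgl2014}, which shows that a CI weight that is optimal now need not be optimal for later steps. Boundedness of networked CI filters is studied in, for example, \cite{Battistelli2014,Revisited2025}. For a constant weight, the recursion of CI is that of an exponentially weighted Kalman filter \cite{Anderson1979}, in which the variance of an unobservable mode $\lambda$ is multiplied by $|\lambda|^2/w$ per step. In the split CIF, the weight is a feedback function of two covariance components, and only one of them is inflated. We know of no earlier determination of the plants on which this feedback loop is stable.

This note provides one. For a time-invariant plant with $m$ independent outputs and $r$ unobservable eigenvalues of largest modulus $\rho$, the covariance is bounded for all positive definite data exactly when $\rho^2\le r/(m+r)$ (Theorem~\ref{th:main}). With a scalar sensor, a single unobservable pole at $0.71$ already permits divergence. The true error can diverge as well (Theorem~\ref{th:true}), even on a plant where both plain CI and ignoring the sensor give bounded error. Two classical ideas are borrowed in the proofs: the optimality condition of Kiefer and Wolfowitz \cite{Kiefer1960} and the reduced-order observer of Luenberger \cite{Luenberger1971}.

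\section{The recursive $w$-optimization problem}

Inequalities between symmetric matrices are in the positive semi-definite sense, and $\|\cdot\|$ is the Euclidean or spectral norm. Consider the plant
\begin{equation*}
x_k=Fx_{k-1}+\xi_k,\qquad z_k=Hx_k+v_k,\qquad k\ge1,
\end{equation*}
where $x_k\in\mathbb R^n$ and $H\in\mathbb R^{m\times n}$ has rank $m\ge1$. The \textit{data} of the filter are six positive semi-definite matrices: $Q_d,Q_i$ for the process noise, $R_d,R_i$ for the measurement noise, and $\Sigma_{d,0},\Sigma_{i,0}$ for the initial error. The subscript $d$ marks a possibly dependent component and $i$ an independent one. A symbol without either subscript denotes the sum of the two. We always assume $Q>0$ and $R>0$.

We use the partial observation form of the split CIF \cite{Li2013}. The prediction is
\begin{equation}\label{eq:pred}
\bar\Sigma_{d,k}=F\Sigma_{d,k-1}F^\top+Q_d,\qquad
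\bar\Sigma_{i,k}=F\Sigma_{i,k-1}F^\top+Q_i .
\end{equation}
At step $k$ and for $w\in(0,1)$, put $D_1=\bar\Sigma_{d,k}/w$, $D_2=R_d/(1-w)$ and
\begin{gather*}
P_1(w)=D_1+\bar\Sigma_{i,k},\qquad P_2(w)=D_2+R_i,\qquad P_3(w)=HP_1H^\top+P_2,\\
Y_1=P_1^{-1},\qquad Y_2=P_2^{-1},\qquad Y=Y_1+H^\top Y_2H,\qquad P(w)=Y(w)^{-1}.
\end{gather*}
For $H=I$, the matrices $P_1$, $P_2$ and $P$ are those of \cite{Li2021}.

In a basis where $\bar\Sigma_k=I$ and $\bar\Sigma_{d,k}=\diag(a_j)$, the matrix $Y_1$ is diagonal with entries $w/(a_j+(1-a_j)w)$, where $0\le a_j\le1$. So $Y_1$ extends to a smooth concave function on $[0,1]$. The same holds for $Y_2$, and
\begin{equation}\label{eq:Ybounds}
w\bar\Sigma_k^{-1}\le Y_1(w)\le\bar\Sigma_k^{-1},\qquad
(1-w)R^{-1}\le Y_2(w)\le R^{-1}.
\end{equation}
The filter takes any
\begin{equation}\label{eq:wopt}
w_k\in\arg\min_{w\in[0,1]}\det P(w),
\end{equation}
where $\det P(w)=\infty$ if $Y(w)$ is singular. It then sets
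\begin{gather}
\Sigma_k=P(w_k),\qquad K_k=\Sigma_kH^\top Y_2(w_k),\qquad J_k=I-K_kH,\qquad \hat x_k=J_kF\hat x_{k-1}+K_kz_k,\nonumber\\
\Sigma_{i,k}=J_k\bar\Sigma_{i,k}J_k^\top+K_kR_iK_k^\top,\qquad \Sigma_{d,k}=\Sigma_k-\Sigma_{i,k}.\label{eq:updi}
\end{gather}
For $0<w_k<1$, the usual Kalman identities give $K_k=P_1H^\top P_3^{-1}$ and
\begin{equation}\label{eq:updd}
\Sigma_{d,k}=\frac{J_k\bar\Sigma_{d,k}J_k^\top}{w_k}+\frac{K_kR_dK_k^\top}{1-w_k}.
\end{equation}
By continuity, $\Sigma_{d,k}\ge0$ at the endpoints too. If $w_k=1$ and $R_d>0$, then $K_k=0$ and (\ref{eq:updd}) holds with its last term omitted.

The \textit{hidden modes} are the eigenvalues of $F$ on the unobservable subspace $\bigcap_{j\ge0}\ker HF^j$. Let $\rho$ be their largest modulus. Let $r$ be the number of hidden modes of modulus $\rho$, counted with algebraic multiplicity. For an observable plant, put $\rho=r=0$. The Kalman filter has bounded covariance exactly when $\rho<1$, that is, when the plant is detectable. Our problem is to find the corresponding condition for (\ref{eq:pred})--(\ref{eq:updi}).

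\section{Stability of the recursive $w$-optimization}

\begin{theorem}\label{th:main}
For every pair $(F,H)$ as above, the following hold.
\begin{enumerate}
\item[(a)] If $\rho^2\le1/(m+1)$, then $\Sigma_k$ is bounded for all data.
\item[(b)] If $\rho^2\le r/(m+r)$, then $\Sigma_k$ is bounded for all data with $Q_d>0$ and $R_d>0$.
\item[(c)] If $r/(m+r)<\rho^2<1$, then $\|\Sigma_k\|$ grows exponentially for a non-empty open set of positive definite data, and also for some data with $Q_d=0$.
\end{enumerate}
Moreover, $\Sigma_k$ is bounded for all positive definite data if and only if
\begin{equation}\label{eq:threshold}
\rho^2\le\frac r{m+r}.
\end{equation}
\end{theorem}

Informally, if the dependent component dominates in $r$ hidden directions and the sensor is accurate, then $\det P(w)$ is nearly proportional to $w^{-r}(1-w)^{-m}$. The minimizer is $r/(m+r)$, however large the hidden variances have become. The proof follows in three parts.

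Problem (\ref{eq:wopt}) is invariant under a change of state coordinates, so we may assume
\begin{equation*}
F=\begin{pmatrix}F_p&0&*\\0&F_s&*\\0&0&F_o\end{pmatrix},\qquad H=\begin{pmatrix}0&0&H_o\end{pmatrix}.
\end{equation*}
Here $(F_o,H_o)$ is observable, the $r\times r$ block $F_p$ carries the hidden modes of modulus $\rho$, and $F_s$ carries the other hidden modes. Let $\rho_s$ be the spectral radius of $F_s$, or zero if this block is absent. The index $h$ stands for $p$ and $s$ together, so $F_h=\diag(F_p,F_s)$. We write $\Pi_p,\Pi_h,\Pi_o$ for the coordinate projectors and $[X]_p,[X]_h,[X]_o$ for the diagonal blocks of $X$. The letter $C$ denotes constants that do not depend on time and may change from line to line. We often use
\begin{equation}\label{eq:young}
(V+W)X(V+W)^\top\le(1+\eta)VXV^\top+(1+\eta^{-1})WXW^\top\qquad(X\ge0,\ \eta>0).
\end{equation}

\subsection{Boundedness for arbitrary data}

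We first bound the inflation that one optimal update can cause.

\begin{lemma}\label{lm:onestep}
The update with weight (\ref{eq:wopt}) satisfies
\begin{equation*}
\tr\{\bar\Sigma_k^{-1}\Sigma_k\}\le n,\qquad \Sigma_k\le n\bar\Sigma_k,\qquad H\Sigma_kH^\top\le nR.
\end{equation*}
Let $\zeta_1\ge\dots\ge\zeta_n$ be the eigenvalues of $\bar\Sigma_k^{-1}\Sigma_k$. If $H\bar\Sigma_kH^\top\le\kappa R$, then
\begin{equation}\label{eq:kyfan}
\zeta_1+\dots+\zeta_j\le j+\mu\quad(1\le j\le n-m),\qquad\text{where }\mu=\frac{m\kappa}{1+\kappa}<m.
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in[0,1]$. Concavity gives $Y(w)\le Y(w_k)+(w-w_k)Y'(w_k)$. Since $w_k$ maximizes $\ln\det Y$, we have $(w-w_k)\tr\{\Sigma_kY'(w_k)\}\le0$. Hence $\tr\{\Sigma_kY(w)\}\le n$, as in \cite{Kiefer1960}. Taking $w=1$ and $w=0$ in (\ref{eq:Ybounds}) gives $\tr\{\Sigma_k\bar\Sigma_k^{-1}\}\le n$ and $\tr\{R^{-1}H\Sigma_kH^\top\}\le n$. The first three claims follow.

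Put $Z=\Sigma_k^{1/2}\bar\Sigma_k^{-1}\Sigma_k^{1/2}$ and $B=\Sigma_k^{1/2}H^\top Y_2(w_k)H\Sigma_k^{1/2}$. The eigenvalues of $Z$ are the $\zeta_j$, and
\begin{equation*}
I-B=\Sigma_k^{1/2}Y_1(w_k)\Sigma_k^{1/2}\le Z.
\end{equation*}
As $B$ has rank at most $m$, the first $n-m$ eigenvalues of $Z$ are at least $1$. The assumption on $\kappa$ is equivalent to $H^\top R^{-1}H\le\kappa\bar\Sigma_k^{-1}$. It gives $B\le\kappa Z$, and so $I\le(1+\kappa)Z$. Therefore
\begin{equation*}
\zeta_1+\dots+\zeta_j\le n-(n-m-j)-\frac m{1+\kappa}=j+\mu.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lm:deadbeat}
There is $L\in\mathbb R^{n\times m}$ with $\Pi_hL=0$ and $HL=I$ such that $A=(I-LH)F$ is block upper triangular, $[A]_h=F_h$, and $[A]_o$ is nilpotent.
\end{lemma}

\begin{proof}
This is the reduced-order observer \cite{Luenberger1971}. Choose the observable coordinates so that $H_o=(0\ \ I)$, and partition $F_o=(F_{ab})_{a,b=1,2}$ accordingly. An eigenvector of $F_{11}$ in $\ker F_{21}$ would give an eigenvector of $F_o$ in $\ker H_o$. So $(F_{11},F_{21})$ is observable, and pole placement gives $L_1$ with $F_{11}-L_1F_{21}$ nilpotent. Let the observable rows of $L$ be $(L_1^\top\ \ I)^\top$. Then $[A]_o$ is block upper triangular with diagonal blocks $F_{11}-L_1F_{21}$ and $0$. If $H_o$ is square, the first block is absent.
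\end{proof}

\begin{lemma}\label{lm:bounded}
Let $\Sigma_k\ge0$ be any sequence such that $\Sigma_k\le c(F\Sigma_{k-1}F^\top+Q)$ and $H\Sigma_kH^\top$ is bounded. Then $[\Sigma_k]_o$ is bounded. If $c\rho^2<1$, then $\Sigma_k$ is bounded.
\end{lemma}

\begin{proof}
Apply (\ref{eq:young}) with $V=I-LH$, $W=LH$ and $X=\Sigma_k$ to obtain
\begin{equation*}
\Sigma_k\le(1+\eta)c\,A\Sigma_{k-1}A^\top+C_\eta I.
\end{equation*}
The block $[\Sigma_k]_o$ satisfies the same inequality with the nilpotent matrix $[A]_o$, so it is bounded. The spectral radius of $A$ is $\rho$, so the second claim follows by choosing $\eta$ with $(1+\eta)c\rho^2<1$.
\end{proof}

By Lemma~\ref{lm:onestep}, Lemma~\ref{lm:bounded} applies to the filter with $c=n$. This settles the case $\rho=0$, and from now on we assume $\rho>0$, so that $1\le r\le n-m$. It also shows that $[\Sigma_k]_o$ and $[\bar\Sigma_k]_o$ are always bounded. Hence one value of $\kappa$, and one value of $\mu<m$, serves in (\ref{eq:kyfan}) for all $k$. Taking $j=1$ gives $\Sigma_k\le(1+\mu)\bar\Sigma_k$. If $\rho^2\le1/(m+1)$, then $(1+\mu)\rho^2<1$, and a second use of Lemma~\ref{lm:bounded} proves (a).

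\subsection{Boundedness up to the threshold}

\begin{lemma}\label{lm:persist}
Suppose that (\ref{eq:updd}) holds at step $k$ and that $\bar\Sigma_{d,k}\ge X\ge0$, where $X=\Pi_hX\Pi_h$. Then $\Sigma_{d,k}\ge X/w_k$ and $\bar\Sigma_{d,k+1}\ge FXF^\top/w_k+Q_d$. The matrix $FXF^\top$ is again supported on the hidden coordinates.
\end{lemma}

\begin{proof}
Use $J_k\Pi_h=\Pi_h$ and $F\Pi_h=\Pi_hF\Pi_h$ in (\ref{eq:updd}) and (\ref{eq:pred}).
\end{proof}

In this subsection, $Q_d\ge qI$ with $q>0$, and $R_d>0$. Then $Y(0)=H^\top R^{-1}H$ is singular. So $w_k>0$ and (\ref{eq:updd}) holds at every step. Define
\begin{equation*}
M_k=[\bar\Sigma_k]_p,\qquad U=F_p/\rho,\qquad \gamma_k=\prod_{l=1}^{k-1}\frac{\rho^2}{w_l}.
\end{equation*}
All eigenvalues of $U$ have modulus $1$. We shall show that (\ref{eq:threshold}) forces $\gamma_k$ to decay exponentially, uniformly in the starting time.

\begin{lemma}\label{lm:lower}
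There are $b\ge1$ and $c_1>0$ such that, for $1\le j\le k$,
\begin{align}
\gamma_{k+1}&\le b\gamma_k,\label{eq:low1}\\
\det M_k&\ge(c_1\gamma_k/\gamma_j)^r\det M_j,\label{eq:low2}\\
M_k&\ge q\sum_{t=0}^{k-1}\frac{\gamma_k}{\gamma_{k-t}}\,U^t(U^t)^\top.\label{eq:low3}
\end{align}
\end{lemma}

\begin{proof}
Choose $c$ with $Q_i\le cQ_d$, $R_i\le cR_d$ and $\bar\Sigma_{i,1}\le c\bar\Sigma_{d,1}$. Induction with (\ref{eq:pred}), (\ref{eq:updi}) and (\ref{eq:updd}) gives $\bar\Sigma_{i,k}\le c\bar\Sigma_{d,k}$, and hence $\bar\Sigma_k\le(1+c)\bar\Sigma_{d,k}$, for all $k$. For $0\ne u\in\ker H$, Lemma~\ref{lm:onestep} then gives
\begin{equation*}
\tfrac1n u^\top\bar\Sigma_k^{-1}u\le u^\top\Sigma_k^{-1}u=u^\top Y_1(w_k)u\le(1+c)w_k\,u^\top\bar\Sigma_k^{-1}u .
\end{equation*}
So $w_k\ge1/(n(1+c))$, which proves (\ref{eq:low1}).

Since $[\bar\Sigma_j]_o$ is bounded and $\bar\Sigma_j\ge qI$, inequality (\ref{eq:young}) with $\Pi_h=I-\Pi_o$ gives
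\begin{equation*}
\Pi_h\bar\Sigma_j\Pi_h\le2\bar\Sigma_j+2\Pi_o\bar\Sigma_j\Pi_o\le C\bar\Sigma_j\le c_1^{-1}\bar\Sigma_{d,j}
\end{equation*}
for some $c_1>0$ independent of $j$. Iterate Lemma~\ref{lm:persist} from $X=c_1\Pi_h\bar\Sigma_j\Pi_h$ and take the $p$ block. As $F_h$ is block diagonal, we obtain
\begin{equation*}
M_k\ge c_1(\gamma_k/\gamma_j)\,U^{k-j}M_j(U^{k-j})^\top.
\end{equation*}
This gives (\ref{eq:low2}), because $|\det U|=1$. Iterating Lemma~\ref{lm:persist} from $\bar\Sigma_{d,1}\ge q\Pi_p$, and using $Q_d\ge q\Pi_p$ at every step, gives (\ref{eq:low3}).
\end{proof}

Put $W_N=\sum_{t=0}^NU^t(U^t)^\top$. The smallest eigenvalue of $W_N$ tends to infinity. Otherwise, for some $C$, the nested compact sets $\{y:\|y\|=1,\ y^\top W_Ny\le C\}$ would have a common point $y$. Then $(U^\top)^ty\to0$, which is impossible when all eigenvalues have modulus $1$.

If $\rho\ge1$, then $\gamma_k$ is non-decreasing and (\ref{eq:low3}) gives $M_k\ge qW_{k-1}$, so the filter is unbounded. Thus the last assertion of Theorem~\ref{th:main} will follow from (b) and (c).

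\begin{lemma}\label{lm:decay}
Under (\ref{eq:threshold}), there are $C$ and $\nu<1$ such that $\gamma_k/\gamma_j\le C\nu^{k-j}$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
By the Courant--Fischer theorem, the ordered eigenvalues of $M_k^{-1}[\Sigma_k]_p$ are at most $\zeta_1,\dots,\zeta_r$ respectively. So (\ref{eq:kyfan}) and the arithmetic--geometric mean inequality give
\begin{equation*}
\det[\Sigma_k]_p\le(1+\mu/r)^r\det M_k .
\end{equation*}
Since $\mu<m$, condition (\ref{eq:threshold}) allows us to choose $\eta\in(0,1)$ with
\begin{equation*}
\theta=\frac{1+\eta}{1-\eta}\,\rho^2\Big(1+\frac\mu r\Big)<1.
\end{equation*}
By (\ref{eq:young}) and the boundedness of $[\Sigma_k]_o$, we have $M_{k+1}\le(1+\eta)F_p[\Sigma_k]_pF_p^\top+C_\eta I$. Put $\Lambda=C_\eta/\eta$. If $M_{k+1}\ge\Lambda I$, then $C_\eta I\le\eta M_{k+1}$, and therefore $\det M_{k+1}\le\theta^r\det M_k$. Choose an integer $T\ge1$ with $\theta^T\le c_1/2$. Comparing with (\ref{eq:low2}), we find for $k>T$ that
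\begin{equation}\label{eq:window}
M_l\ge\Lambda I\ \text{ for all }k-T<l\le k\quad\Longrightarrow\quad\gamma_k\le\gamma_{k-T}/2.
\end{equation}

Choose $N$ with $\frac12qb^{-T}W_N\ge\Lambda I$, and put $N'=N+T$. We claim that for each $k>N'$ there is $j\in[k-N',k-1]$ with $\gamma_k\le\gamma_j/2$. Suppose not. For $k-T<l\le k$ and $0\le t\le N$, inequality (\ref{eq:low1}) then gives
\begin{equation*}
\gamma_l/\gamma_{l-t}\ge b^{-T}\gamma_k/\gamma_{l-t}\ge b^{-T}/2.
\end{equation*}
By (\ref{eq:low3}), $M_l\ge\Lambda I$ for all these $l$. So (\ref{eq:window}) gives $\gamma_k\le\gamma_{k-T}/2$, a contradiction.

Now take any $k\ge j\ge1$. Starting at $k$, use the claim to jump backwards until the index lies in $[j,j+N']$. This takes at least $(k-j)/N'-1$ jumps, and each jump at least doubles $\gamma$. With (\ref{eq:low1}) we obtain $\gamma_k/\gamma_j\le2b^{N'}2^{-(k-j)/N'}$.
\end{proof}

By (\ref{eq:Ybounds}), $\Sigma_k\le\bar\Sigma_k/w_k$. So for every $\eta>0$, inequality (\ref{eq:young}) gives
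\begin{equation*}
[\bar\Sigma_{k+1}]_h\le\frac{1+\eta}{w_k}F_h[\bar\Sigma_k]_hF_h^\top+C_\eta I.
\end{equation*}
Iterating and using Lemma~\ref{lm:decay}, we have
\begin{equation*}
\|[\bar\Sigma_k]_h\|\le C_\eta\sum_{t\ge0}(1+\eta)^t\nu^t\,\|(F_h/\rho)^t\|^2.
\end{equation*}
The powers of $F_h/\rho$ grow at most polynomially, so the sum is finite for small $\eta$. Both diagonal blocks $[\bar\Sigma_k]_h$ and $[\bar\Sigma_k]_o$ are thus bounded, and $\Sigma_k\le n\bar\Sigma_k$. This proves (b).

\subsection{Divergence above the threshold}

The function $\phi(w)=\ln\det P(w)$ is convex. For $H=I$ this is the result of \cite{Li2021}; in general it holds because $Y$ is concave and $\ln\det$ is increasing and concave. The sign of $\phi'$ at a trial weight therefore tells us on which side all minimizers lie.

\begin{lemma}\label{lm:slope}
For $w\in(0,1)$ we have $\phi'(w)=-\alpha/w+\beta/(1-w)$, where
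\begin{equation*}
\alpha=\tr\{P_1^{-1}D_1\}-\tr\{P_3^{-1}HD_1H^\top\}\le n,\qquad
\beta=\tr\{P_2^{-1}D_2\}-\tr\{P_3^{-1}D_2\}\le m.
\end{equation*}
If $\bar\Sigma_{i,k}\ge I$, then for every $y\ne0$ and every orthogonal projector $\Pi$ of rank $n-r$,
\begin{equation}\label{eq:count}
\frac{y^\top D_1y}{y^\top P_1y}\le\tr\{P_1^{-1}D_1\}\le r+n\|\Pi D_1\Pi\|.
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{Li2021}, write $\det P=\det P_1\det P_2/\det P_3$ and apply Jacobi's formula with $P_1'=-D_1/w$ and $P_2'=D_2/(1-w)$. The bounds on $\alpha$ and $\beta$ follow from $D_1\le P_1$ and $D_2\le P_2$. The left side of (\ref{eq:count}) is at most the largest eigenvalue of $P_1^{-1}D_1$. For the right side, $P_1\ge D_1+I$ gives $\tr\{P_1^{-1}D_1\}\le\sum_jd_j/(1+d_j)$, where the $d_j$ are the eigenvalues of $D_1$. At most $r$ of them exceed $\|\Pi D_1\Pi\|$, by the Courant--Fischer theorem.
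\end{proof}

Assume $r/(m+r)<\rho^2<1$. Fix $\tau$, $w_*$, $w_+$ and $\lambda$ with
\begin{equation*}
\max\Big\{\rho_s^2,\frac r{m+r}\Big\}<\tau<w_*<\rho^2,\qquad
\max\Big\{w_*,\frac n{n+m}\Big\}<w_+<1,\qquad \rho<\lambda<1.
\end{equation*}
With $L$ from Lemma~\ref{lm:deadbeat} and a small $\epsilon\in(0,1)$, take any data satisfying
\begin{equation}\label{eq:data}
\begin{aligned}
&0\le Q_d\le\epsilon I, &&\epsilon I\le R_d\le2\epsilon I, &&\Pi_p\le\Sigma_{d,0}\le\Pi_p+\epsilon I,\\
&I\le Q_i-LL^\top/\epsilon\le2I,\quad &&0\le R_i\le\epsilon^2I,\quad &&0\le\Sigma_{i,0}\le I.
\end{aligned}
\end{equation}
This set has non-empty interior and contains data with $Q_d=0$. Put $\pi_j=w_1\cdots w_j$, $\pi_0=1$ and $\Pi=I-\Pi_p$. We prove by induction that, for all $j\ge1$,
\begin{equation}\label{eq:induct}
w_-\le w_j\le w_+,\qquad\|K_j-L\|\le\sqrt\epsilon,\qquad\pi_j\le w_*^j.
\end{equation}
The number $w_-\in(0,w_*)$ is fixed in (\ref{eq:wminus}) below, and $\epsilon$ is chosen last. The constants $C$ may depend on $w_-$, whereas $C_0$ and $C_1$ do not. No constant depends on time, on $\epsilon$, or on the choice of data in (\ref{eq:data}).

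Suppose that (\ref{eq:induct}) holds for $1\le j\le k$, where $k\ge0$. Put $\Phi_j=(J_kF)\cdots(J_{j+1}F)$ for $0\le j<k$, and $\Phi_k=I$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\Sigma_{i,k}=\sum_{j=0}^k\Phi_jN_{i,j}\Phi_j^\top,\qquad
\Sigma_{d,k}=\sum_{j=0}^k\frac{\pi_j}{\pi_k}\Phi_jN_{d,j}\Phi_j^\top,
\end{equation}
where $N_{i,0}=\Sigma_{i,0}$, $N_{d,0}=\Sigma_{d,0}$, and for $j\ge1$
\begin{equation*}
N_{i,j}=J_jQ_iJ_j^\top+K_jR_iK_j^\top,\qquad
N_{d,j}=\frac{J_jQ_dJ_j^\top}{w_j}+\frac{K_jR_dK_j^\top}{1-w_j}.
\end{equation*}
Note that $J_jL=L-K_j$ has norm at most $\sqrt\epsilon$. Hence, for $0\le j\le k$,
\begin{equation*}
\|N_{i,j}\|\le C_0,\qquad\|N_{d,j}\|\le C,\qquad\|\Pi N_{d,j}\Pi\|\le C\epsilon.
\end{equation*}

A matrix of spectral radius less than $s$ has some induced norm less than $s$. So products of $t$ matrices from a small neighborhood of it have norm at most a constant times $s^t$. Each $J_jF$ is within $O(\sqrt\epsilon)$ of $A$ and leaves the ranges of $\Pi_p$ and $\Pi_h$ invariant. In particular, $\Pi\Phi_j=\Pi\Phi_j\Pi$ and $\Pi_o\Phi_j=\Pi_o\Phi_j\Pi_o$ are products of the corresponding diagonal blocks. The spectral radii of $A$, $\Pi A\Pi$ and $\Pi_oA\Pi_o$ are $\rho$, $\rho_s$ and $0$. For small $\epsilon$ we therefore have
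\begin{equation*}
\|\Phi_j\|\le C_0\lambda^{k-j},\qquad\|\Pi\Phi_j\|^2\le C\tau^{k-j},\qquad\|\Pi_o\Phi_j\|\le Cw_-^{k-j}.
\end{equation*}
The first bound and (\ref{eq:unroll}) bound $\|\Sigma_{i,k}\|$ independently of $w_-$. Since $\Pi_pL=0$, we get $[\bar\Sigma_{i,k+1}]_p\le C_1I$. We fix $w_-$ so small that
\begin{equation}\label{eq:wminus}
\frac a{w_-}>\frac m{1-w_-},\qquad\text{where }a=\frac{\rho^2}{\rho^2+C_1}.
\end{equation}
Using $\pi_j/\pi_k\le w_-^{-(k-j)}$ and $\pi_j\le w_*^j$ respectively in (\ref{eq:unroll}), we obtain
\begin{equation}\label{eq:dbounds}
\|\Sigma_{d,k}\Pi_o\|\le C\sum_{j=0}^k\lambda^{k-j}\le C,\qquad
\|\Pi\Sigma_{d,k}\Pi\|\le\frac{C\epsilon}{\pi_k}\sum_{j=0}^kw_*^j\tau^{k-j}\le C\epsilon\,\frac{w_*^k}{\pi_k}.
\end{equation}
In the other direction, Lemma~\ref{lm:persist} gives
\begin{equation}\label{eq:grow}
\Sigma_{d,k}\ge F^k\Pi_p(F^k)^\top/\pi_k,\qquad\text{and so}\quad\|\Sigma_k\|\ge(\rho^2/w_*)^k.
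\end{equation}

We now examine step $k+1$ at trial weights $w\in[w_-,w_+]$. Put $E=P_1-LL^\top/\epsilon\ge0$. Since $F^\top H^\top=\Pi_oF^\top H^\top$, the bounds on $\Sigma_{d,k}\Pi_o$ and $\Sigma_{i,k}$ give $\|D_1H^\top\|\le C$ and $\|EH^\top\|\le C$. We also have $P_3\ge I/\epsilon$, $\|P_2\|\le C\epsilon$ and $P_2\le(1+\epsilon)D_2$. Hence
\begin{equation*}
\alpha\ge\tr\{P_1^{-1}D_1\}-C\epsilon,\qquad\beta\ge m-C\epsilon.
\end{equation*}
We check the three parts of (\ref{eq:induct}) in turn, each for sufficiently small $\epsilon$.

\textit{The weight.} From $\alpha\le n$ and $w_+>n/(n+m)$ we get $\phi'(w_+)>0$. By (\ref{eq:grow}) and (\ref{eq:pred}), some unit vector $y$ in the range of $\Pi_p$ has $y^\top D_1y\ge\rho^{2k+2}/w_*^k\ge\rho^2$. So (\ref{eq:count}) gives $\alpha\ge a-C\epsilon$, and (\ref{eq:wminus}) gives $\phi'(w_-)<0$. By convexity, $w_{k+1}\in(w_-,w_+)$.

\textit{The gain.} Since $(I-LH)L=0$, we have
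\begin{equation*}
K_{k+1}-L=\big((I-LH)EH^\top-LP_2\big)P_3^{-1}.
\end{equation*}
Its norm is at most $C\epsilon\le\sqrt\epsilon$.

\textit{The product.} If $\pi_k\le w_*^{k+1}$, then $\pi_{k+1}\le w_*^{k+1}$ at once. Otherwise (\ref{eq:dbounds}) gives $\|\Pi\Sigma_{d,k}\Pi\|\le C\epsilon$. As $\Pi F=\Pi F\Pi$, we get $\|\Pi D_1\Pi\|\le C\epsilon$, and (\ref{eq:count}) gives $\alpha\le r+C\epsilon$. Since $w_*>r/(m+r)$, it follows that $\phi'(w_*)>0$. So $w_{k+1}<w_*$, and again $\pi_{k+1}\le w_*^{k+1}$.

The induction is complete, and (\ref{eq:grow}) holds for all $k$. Since $\rho^2>w_*$, this proves (c) and finishes the proof of Theorem~\ref{th:main}.

\section{Divergence of the true error}

The matrix $\Sigma_k$ is only an upper bound on the error covariance, so its divergence might seem harmless. However, the gain is computed from it, and the gain can diverge too.

\begin{theorem}\label{th:true}
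Let $m\ge1$ and $1/\sqrt{m+1}<\rho<1$. There is a plant with $n=m+2$, whose only hidden mode is $\rho$ and whose matrix $F$ has spectral radius $\rho$, together with data for which $\|K_k\|$ grows exponentially. If the initial error and all $\xi_k$, $v_k$ are mutually independent and zero-mean, with covariances $\Sigma_0$, $Q$ and $R$, then $\mathbb E\|x_k-\hat x_k\|^2$ grows exponentially.
\end{theorem}

\begin{proof}
Choose $f>0$ with $f^2<1/(m+1)<\rho f$, and then $w_\pm$ with
\begin{equation*}
f^2<w_-<\frac1{m+1}<w_+<\rho f<\rho^2.
\end{equation*}
Let $G=\diag(\rho,f)$ and $e=(0,1)^\top$, and let $u\in\mathbb R^m$ be a unit vector. Take
\begin{equation*}
F=\begin{pmatrix}G&0\\ue^\top&0\end{pmatrix},\quad H=\begin{pmatrix}0&I_m\end{pmatrix},\quad
Q_d=0,\quad Q_i=\diag(I_2,I_m/\epsilon),\quad R_d=I_m,\quad R_i=0.
\end{equation*}
The eigenvalues of $F$ are $\rho$, $f$ and $0$, and the unobservable subspace is the first coordinate axis.

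Let $\Delta=(d_{jl})$ and $\Gamma=(c_{jl})$ be the leading $2\times2$ blocks of $\Sigma_{d,k}$ and $\Sigma_{i,k}$. We show that, for small $\delta$ and then small $\epsilon$, the filter preserves the conditions
\begin{equation}\label{eq:cone}
d_{22}\le\delta,\qquad c_{22}\le2,\qquad|c_{12}|\le d_{12},\qquad d_{11}\ge\delta^{-2},\qquad c_{11}\le\delta d_{11}.
\end{equation}
They hold at $k=0$ if we take $\Sigma_{i,0}=I$, and let $\Sigma_{d,0}$ have $d_{11}=\delta^{-2}$, $d_{12}=d_{21}=1$, $d_{22}=\delta$ and zeros elsewhere. Below, the constants in $O(\cdot)$ are uniform in $\delta,\epsilon\in(0,1)$, in $w\in[w_-,w_+]$, and over (\ref{eq:cone}).

Assume (\ref{eq:cone}) at step $k$. At step $k+1$, apply (\ref{eq:count}) with $r=1$, with $y$ the first coordinate vector, and with $\Pi=I-yy^\top$. This gives
\begin{equation*}
\frac{\rho^2d_{11}/w}{\rho^2d_{11}/w+\rho^2c_{11}+1}\le\tr\{P_1^{-1}D_1\}\le1+\frac{n(1+f^2)d_{22}}w,
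\end{equation*}
so the trace is $1+O(\delta)$. Moreover $P_3\ge I/\epsilon$, $\|HD_1H^\top\|=d_{22}/w$ and $P_2=D_2$. Lemma~\ref{lm:slope} yields
\begin{equation*}
\phi'(w)=-\frac1w+\frac m{1-w}+O(\delta+\epsilon).
\end{equation*}
Fix $\delta<1-\rho^2$ so small that this is negative at $w_-$ and positive at $w_+$ for all $\epsilon\le\delta$. Then $w=w_{k+1}$ lies in $(w_-,w_+)$.

The first two rows of $K_{k+1}$ are $Ggu^\top$, where
\begin{equation*}
g=\frac{(\Delta/w+\Gamma)e}\sigma,\qquad\sigma=\frac{d_{22}}w+c_{22}+\frac1\epsilon+\frac1{1-w}.
\end{equation*}
With $V=I-ge^\top$, equations (\ref{eq:updi}) and (\ref{eq:updd}) give the new blocks
\begin{equation*}
\Delta^+=G\Big(\frac{V\Delta V^\top}w+\frac{gg^\top}{1-w}\Big)G,\qquad
\Gamma^+=G\Big(V\Gamma V^\top+\frac{gg^\top}\epsilon\Big)G+I.
\end{equation*}
By (\ref{eq:cone}), $g_1=O(\epsilon)d_{12}$ and $g_2=O(\epsilon)$. Also $d_{12}^2\le d_{11}d_{22}\le d_{11}$. For symmetric $X=(x_{jl})$, the $(j,l)$ entry of $VXV^\top$ is $x_{jl}-g_jx_{2l}-g_lx_{j2}+g_jg_lx_{22}$. Therefore
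\begin{align*}
d_{22}^+&=f^2d_{22}/w+O(\epsilon),& c_{22}^+&=f^2c_{22}+1+O(\epsilon),\\
d_{12}^+&=\big(\rho f/w+O(\epsilon)\big)d_{12},& c_{12}^+&=\rho fc_{12}+O(\epsilon)d_{12},\\
d_{11}^+&=\big(\rho^2/w+O(\epsilon)\big)d_{11},& c_{11}^+&=\rho^2c_{11}+1+O(\epsilon)d_{11}.
\end{align*}
Fix $\chi\in(1,\rho f/w_+)$ and take $\epsilon$ small. The first line preserves $d_{22}\le\delta$ and $c_{22}\le2$, because $f^2<w_-<1/2$. The second gives $d_{12}^+\ge\chi d_{12}$ and $|c_{12}^+|\le d_{12}$. The third gives $d_{11}^+\ge d_{11}$ and
\begin{equation*}
c_{11}^+\le\big(\rho^2\delta+\delta^2+O(\epsilon)\big)d_{11}\le\delta d_{11}.
\end{equation*}
So (\ref{eq:cone}) holds for all $k$, and $d_{12}\ge\chi^k$ at step $k$.

With $\epsilon$ now fixed, $\sigma$ is bounded, and
\begin{equation*}
\|K_{k+1}\|\ge\rho g_1\ge\rho\,(1/w_+-1)\,\chi^k/\sigma.
\end{equation*}
Finally, the gains are deterministic and the error $\tilde x_k=x_k-\hat x_k$ satisfies $\tilde x_k=J_k(F\tilde x_{k-1}+\xi_k)-K_kv_k$. The two terms are independent, so $\mathbb E\|\tilde x_k\|^2\ge\tr\{K_kK_k^\top\}\ge\|K_k\|^2$.
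\end{proof}

The filter in this example is consistent: induction with (\ref{eq:updi}) and (\ref{eq:updd}) gives $\mathbb E[\tilde x_k\tilde x_k^\top]\le\Sigma_k$. Yet $F$ is stable, so ignoring all measurements would give a bounded error. Two other ways of keeping the error bounded follow from our lemmas.

\begin{corollary}\label{co:cure}
(i) Let $\rho^2<w_0<1$. If each update uses the larger of $w_0$ and the minimizer (\ref{eq:wopt}), then $\Sigma_k$ is bounded for all data.

(ii) Plain CI with the weight (\ref{eq:wopt}), that is, the case $Q_i=0$, $R_i=0$, $\Sigma_{i,0}=0$, has bounded $\Sigma_k$ whenever $\rho^2<1-m/n$.
\end{corollary}

\begin{proof}
(i) By (\ref{eq:Ybounds}), $\Sigma_k\le\bar\Sigma_k/w_0$. If the minimizer is used, then $H\Sigma_kH^\top\le nR$ by Lemma~\ref{lm:onestep}. If $w_0$ is used, then $H\Sigma_kH^\top\le R/(1-w_0)$ by (\ref{eq:Ybounds}). Apply Lemma~\ref{lm:bounded} with $c=1/w_0$.

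(ii) Here $Y_1(w)=w\bar\Sigma_k^{-1}$, so $w_kZ=I-B$ in the proof of Lemma~\ref{lm:onestep}. As $B\le I$ has rank at most $m$, we get $nw_k\ge w_k\tr Z\ge n-m$. Apply Lemma~\ref{lm:bounded} with $c=n/(n-m)$.
\end{proof}

We may append to the plant of Theorem~\ref{th:true} any number of decoupled, unmeasured states whose noise and initial error are purely independent. This multiplies $\det P(w)$ by a factor that does not depend on $w$, so the weights and the divergence are unchanged. Appending $r-1$ states with pole $\rho$ shows that, for every $r\ge1$, the constant in Theorem~\ref{th:main}(a) is best possible. Appending states with pole $0$ until $\rho^2<1-m/n$ gives a plant on which plain CI, run with the total covariances $Q$, $R$ and $\Sigma_0$, has bounded covariance and hence bounded true error. On that plant, telling the filter correctly which errors are independent is what makes it diverge.

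\section{Conclusion}

Solving every $w$-optimization problem exactly does not make the split CIF stable on all detectable plants. For a time-invariant linear plant, the covariance is bounded for all positive definite data exactly when $\rho^2\le r/(m+r)$, and $\rho^2\le1/(m+1)$ suffices when the components may be singular. Above the threshold we have shown that divergent data exist, not that all data diverge; in the plants of Theorem~\ref{th:true} the divergence reaches the true error. A user who knows a bound $\rho^2<w_0<1$ can keep the determinant criterion and guarantee boundedness by never letting the weight fall below $w_0$.

\begin{thebibliography}{99}

\bibitem{Li2021}
H.~Li, ``On $w$-optimization of the split covariance intersection filter,'' arXiv:2101.10159, 2021.

\bibitem{Julier2001}
S.~J. Julier and J.~K. Uhlmann, ``General decentralized data fusion with covariance intersection (CI),'' in \emph{Handbook of Multisensor Data Fusion}. CRC Press, 2001.

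\bibitem{Li2013}
H.~Li, F.~Nashashibi, and M.~Yang, ``Split covariance intersection filter: Theory and its application to vehicle localization,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~14, no.~4, pp.~1860--1871, 2013.

\bibitem{Julier1997}
S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conf.}, 1997.

\bibitem{Li2026}
H.~Li, ``Guaranteed fast implementation of the split covariance intersection filter: Nested Newton method thanks to the fourth-order convexity of $w$-optimization,'' arXiv:2606.09505, 2026.

\bibitem{Cros2025}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.

\bibitem{Trumpf2025}
J.~Trumpf, B.~Zamani, and C.~Manzie, ``Conservative fusion of unbiased partial state estimates: CI is optimal,'' arXiv:2507.16216, 2025.

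\bibitem{Cros2023}
C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Fusion of distance measurements between agents with unknown correlations,'' arXiv:2306.05875, 2023.

\bibitem{Ajgl2014}
J.~Ajgl, M.~\v{S}imandl, M.~Reinhardt, B.~Noack, and U.~D. Hanebeck, ``Covariance intersection in state estimation of dynamical systems,'' in \emph{Proc. 17th Int. Conf. Information Fusion}, 2014.

\bibitem{Battistelli2014}
G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, no.~3, pp.~707--718, 2014.

\bibitem{Revisited2025}
``Covariance-intersection-based distributed Kalman filtering: Stability problems revisited,'' arXiv:2504.05681, 2025.

\bibitem{Anderson1979}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{Kiefer1960}
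J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, pp.~363--366, 1960.

\bibitem{Luenberger1971}
D.~G. Luenberger, ``An introduction to observers,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~6, pp.~596--602, 1971.

\end{thebibliography}

\end{document}
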